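\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\theoremstyle{definition}
\newtheorem{asm}[dfn]{Assumption}
\newtheorem{exm}[dfn]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\lpen}{\lambda_{\mathrm{pen}}}
\newcommand{\lstat}{\lambda_{\mathrm{stat}}}
\allowdisplaybreaks

\title{The partial exact penalty parameter of randomly perturbed\\ linear bilevel programs is quasi-polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Newton-type methods built on the value function reformulation of a bilevel program take a partial exact penalty parameter $\lambda$ as input, and this number is usually found by trial. We determine how large $\lambda$ has to be for linear bilevel programs whose costs and right-hand sides carry a small Gaussian perturbation. The constraint matrix is arbitrary and is not perturbed. With $p$ constraints, a bound $R$ on the diameter and noise level $\sigma$, the value $\lambda=(pR/(\sigma\delta))^{O(\log p)}$ makes the penalty globally exact with probability $1-\delta$. No condition number, encoding length or constraint qualification is involved. The order of the exponent is optimal: there are instances with $R$ and $1/\sigma$ polynomial in $p$ for which, with constant probability, no global solution even satisfies the stationarity system unless $\lambda\ge p^{\Omega(\log p)}$. The upper bound rests on a quantitative nondegeneracy theorem for global minimizers over arbitrary unions of faces of a polytope, which we prove by polynomial bisection. With two coupling constraints, or one convex quadratic term in the upper-level objective, global exactness can require an exponential parameter in spite of the perturbation.

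\section{Introduction}\label{SecIntro}
We consider the optimistic linear bilevel program
\begin{equation}\label{bilevel}
\min_{x,\,y}\;F(x,y):=a^Tx+b^Ty\quad\text{s.t.}\quad y\in\arg\min_y\,\{f(y):=c^Ty:\;g(x,y):=Ax+By-d\le0\},
\end{equation}
where $x\in\R^n$, $y\in\R^m$ and $d\in\R^p$. Upper-level constraints on $x$ alone are covered, as rows of $g$ in which $y$ does not appear. Let $\varphi(x)$ be the optimal value of the lower-level problem. Penalizing the value function constraint $f(y)\le\varphi(x)$ gives
\begin{equation}\label{penalized}
\min_{x,\,y}\;F(x,y)+\lambda\,(f(y)-\varphi(x))\quad\text{s.t.}\quad g(x,y)\le0 .
\end{equation}
Problem \eqref{bilevel} is the standard case in which this penalization is exact for some finite $\lambda$. Locally, this is the partial calmness theorem of Ye and Zhu \cite{YeZhu}. For the global statement, in the language of duality gaps, see \cite{Campelo,White}.

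These results give no usable value of $\lambda$, and the methods built on them need one. Fliege, Tin and Zemkoho \cite{FTZ} apply Gauss-Newton-type methods to an overdetermined system of optimality conditions for \eqref{penalized}. They run five values of $\lambda$, keep the best outcome, and describe this choice as a heuristic. The same issue arises for the semismooth Newton and Levenberg-Marquardt methods of \cite{FZZ,JMZ}, and it is the subject of the experimental study \cite{TinZemkoho}. In the worst case, the dimensions and the norm of the data do not bound $\lambda$ at all; see Example \ref{ExWorst}. Bounds obtained from Hoffman constants or Cramer's rule are exponential in the encoding length. The situation is similar for the big-$M$ constants of the Karush-Kuhn-Tucker reformulation, where exponentially large values can be certified \cite{Buchheim} and the validity of a given value is hard to verify \cite{Kleinert}.

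We ask how large $\lambda$ must be once accidental coincidences in the data have been removed. The framework for such a question is the smoothed analysis of Spielman and Teng \cite{ST04}. We perturb only the costs and the right-hand sides. As in the analysis of the simplex method in \cite{Bach}, the matrix keeps its sparsity and any ill-conditioning that it has.

The closest earlier results concern convex or discrete problems. For $n=0$, exactness of \eqref{penalized} is the exact regularization of a linear program \cite{MM}. Friedlander \cite{Friedlander} gives polynomial smoothed bounds on the related stability radius over 0/1 polytopes. Inverse polynomial bounds on slacks and multipliers of perturbed linear programs are proved in \cite{Bach,ST03}. For integer programs, bounds of this type come from the isolation lemma \cite{MVV} and its extensions \cite{BV,RV}. For programs with complementarity constraints, nondegeneracy is known to be generic \cite{Scholtes}, but that statement is not quantitative. Neither quantitative technique applies directly to \eqref{bilevel}. Global optimality of a basis depends on exponentially many competing bases, and distinct candidates can be arbitrarily close to each other. A union bound over the bases loses an exponential factor.

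The answer turns out to be neither polynomial nor exponential. After fixing the model in Section \ref{SecModel}, we show in Section \ref{SecSlack} that all positive slacks at a global solution are at least inverse quasi-polynomial, with high probability. This holds for linear optimization over any union of faces, and so for linear programs with complementarity constraints as well. The proof adapts the polynomial bisection argument from Guth's work on the multilinear Kakeya inequality \cite{Guth}. In Section \ref{SecUpper} we deduce that a quasi-polynomial $\lambda$ is globally exact (Theorem \ref{ThUpper}). Section \ref{SecLower} gives a matching lower bound, which already applies to the system solved in \cite{FTZ} (Theorem \ref{ThLower}). It also shows that the upper bound fails for two of the simplest extensions of \eqref{bilevel}.

\section{Optimality conditions and penalty thresholds}\label{SecModel}
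Write $N:=n+m$, $z:=(x,y)$, $h:=(a,b)$ and $M:=(A\;\,B)$, and set
\[
s(z):=d-Mz,\qquad P(d):=\{z:\;s(z)\ge0\},\qquad I(z):=\{j:\;s_j(z)=0\}.
\]
Subscripts on $M$, $B$, $d$ and $s$ select rows. Suppose that $P(d)$ is nonempty and bounded, and let $\osc F$ be the difference between the maximum and the minimum of $F$ on $P(d)$. By linear programming duality, $z\in P(d)$ is feasible for \eqref{bilevel} if and only if
\begin{equation}\label{cone}
-c\in\operatorname{cone}\{B_j^T:\;j\in I(z)\}.
\end{equation}
The feasible set is therefore a nonempty union of faces of $P(d)$.

Denote the optimal values of \eqref{bilevel} and \eqref{penalized} by $V$ and $V_\lambda$. Then $V_\lambda\le V$, and $V_\lambda$ is nondecreasing in $\lambda$. Since $\varphi$ is convex and piecewise affine, the objective of \eqref{penalized} is concave and continuous, and its minimum is attained at a vertex. Every vertex either is feasible for \eqref{bilevel} or has $f-\varphi>0$. Hence $V_\lambda=V$ for large $\lambda$.

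For problem \eqref{bilevel}, the optimality conditions solved in \cite{FTZ,TinZemkoho} read
\begin{equation}\label{system}
\begin{gathered}
h+M^T(u-\lambda w)=0,\qquad c+B^Tw=0,\\
u\ge0,\quad w\ge0,\quad g(z)\le0,\quad u^Tg(z)=w^Tg(z)=0 .
\end{gathered}
\end{equation}

\begin{dfn}
The penalty threshold $\lpen$ is the least $\lambda\ge0$ with $V_\lambda=V$. The stationarity threshold $\lstat$ is the infimum of all $\lambda\ge0$ for which some global solution of \eqref{bilevel} satisfies \eqref{system} with suitable $u$ and $w$. Both are set to zero if $P(d)$ is empty.
\end{dfn}

\begin{lem}\label{LemThresholds}
\emph{(i)} If $\lambda\ge\lpen$, then every global solution of \eqref{bilevel} satisfies \eqref{system} with suitable $u$ and $w$. In particular, $\lstat\le\lpen$. If $\lambda>\lpen$, then \eqref{bilevel} and \eqref{penalized} have the same global solutions.

\emph{(ii)} If $(x,y,u,w)$ satisfies \eqref{system}, then $y$ minimizes $(b+\lambda c)^T\tilde y$ subject to $g(x,\tilde y)\le0$.
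\end{lem}
\begin{proof}
(i) Let $z^*$ be a global solution and $w$ a lower-level multiplier at $z^*$. Weak duality gives $f(y)-\varphi(x)\le w^Ts(z)$ on $P(d)$, and both sides vanish at $z^*$. If $V_\lambda=V$, then $z^*$ therefore minimizes $h^Tz+\lambda w^Ts(z)$ over $P(d)$. Take for $u$ a multiplier of this linear program. If $\lambda>\lpen$, a solution of \eqref{penalized} with $f-\varphi>0$ would give $V_{\lpen}<V_\lambda\le V$, which is impossible. The last claim follows.

(ii) The two equations in \eqref{system} give $b+\lambda c+B^Tu=0$, so $u$ is a multiplier for the stated linear program.
\end{proof}

We will bound the larger threshold from above and the smaller one from below.

\begin{exm}\label{ExWorst}
Let $F=-y$ and $f=\varepsilon y$ with $\varepsilon>0$, and let the constraints be $0\le y\le1$. Then $\lstat=\lpen=1/\varepsilon$.
\end{exm}

\begin{asm}\label{AsmModel}
The matrix $M$ is deterministic, with nonzero rows of Euclidean norm at most one. The nominal data $(\bar h,\bar c,\bar d)$ satisfy $\|\bar h\|\le1$ and $P(\bar d)\ne\emptyset$, and $P(\bar d+\mathbf 1)$ has diameter at most $R$, where $R\ge1$ and $\mathbf 1$ is the vector of ones. The data $(h,c,d)$ are obtained by adding independent $\mathcal N(0,\sigma^2)$ variables to all entries of $(\bar h,\bar c,\bar d)$, where $0<\sigma\le1$.
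\end{asm}

The norm bounds only fix the scaling. The assumption implies that every $P(d)$ is bounded, and that $p>N\ge1$. All events considered below are semialgebraic, and hence measurable.

\section{Slacks at global solutions under perturbation}\label{SecSlack}
\subsection{Isolation and polynomial bisection}
The first tool is a continuous form of the isolation argument of \cite{BV,MVV}. It says that a nearly optimal point lies almost on the same side of a given hyperplane as the optimal one.

\begin{lem}\label{LemIsolation}
Let $Z\subset\R^N$ be nonempty and compact, let $\psi:Z\to\R$ be continuous, and let $\ell$ be an affine function with $0<\|\nabla\ell\|\le1$. Let $t\in\R$ and $\gamma>0$. For a Gaussian vector $h$ with covariance $\sigma^2I$, put $\Phi(z):=h^Tz+\psi(z)$ and $e(z):=\Phi(z)-\min_Z\Phi$. With probability at least $1-\gamma/\sigma$, every minimizer $z^*$ of $\Phi$ and every $z\in Z$ satisfy
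\begin{equation}\label{isolation}
\ell(z^*)\le t\;\Longrightarrow\;\ell(z)\le t+e(z)/\gamma,\qquad\quad
\ell(z^*)>t\;\Longrightarrow\;\ell(z)>t-e(z)/\gamma .
\end{equation}
\end{lem}
\begin{proof}
Write $h=h_0+\theta\nabla\ell$ with $h_0\perp\nabla\ell$, and condition on $h_0$. Then $\theta$ is Gaussian with standard deviation at least $\sigma$. Up to a constant, $\Phi$ is a fixed function plus $\theta\ell$. If $z$ and $z'$ are minimizers for $\theta<\theta'$, adding the two optimality inequalities gives $\ell(z')\le\ell(z)$. So there is $\theta_0\in[-\infty,\infty]$ such that all minimizers have $\ell>t$ when $\theta<\theta_0$, and $\ell\le t$ when $\theta>\theta_0$. The probability that $|\theta-\theta_0|\le\gamma$ is at most $\gamma/\sigma$.

If $\theta>\theta_0+\gamma$, then $\ell(z^*)\le t$, and a minimizer $z'$ of $\Phi-\gamma\ell$ also has $\ell(z')\le t$. Thus
\[
\Phi(z)-\gamma\ell(z)\ge\Phi(z')-\gamma\ell(z')\ge\Phi(z^*)-\gamma t .
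\]
If $\theta<\theta_0-\gamma$, then $\ell(z^*)>t$, and a minimizer of $\Phi+\gamma\ell$ gives $\Phi(z)+\gamma\ell(z)>\Phi(z^*)+\gamma t$ in the same way.
\end{proof}

The second tool uses two classical facts. The polynomial ham sandwich theorem \cite{StoneTukey} concerns finitely many bounded open sets in $\R^K$ and a linear space of polynomials whose dimension exceeds the number of sets. It states that some nonzero polynomial in this space is positive on exactly half of the volume of each set. The Efron-Stein inequality \cite{EfronStein} states that the variance of a function of independent variables is at most the sum, over these variables, of its expected conditional variance given all the others.

\begin{lem}\label{LemPolynomial}
Consider at most $\Delta^K/K!$ full-dimensional parallelepipeds in a real vector space of dimension $K\ge1$. There is a polynomial $\Pi$ of degree at most $\Delta$ with the following property for each of them. Through a uniformly random point of the parallelepiped, draw the $K$ chords parallel to its edges. Then the expected number of these chords on which $\Pi$ takes both signs is at least one.
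\end{lem}
\begin{proof}
The polynomials of degree at most $q:=\lfloor\Delta\rfloor$ form a space of dimension $\binom{q+K}{K}\ge(q+1)^K/K!>\Delta^K/K!$. Choose a nonzero $\Pi$ in this space that bisects every parallelepiped. In affine coordinates, a given parallelepiped is a cube on which $\operatorname{sign}\Pi$ has variance one. The conditional variance along a chord is at most one, and it is zero unless $\Pi$ takes both signs on the chord. Now apply the Efron-Stein inequality.
\end{proof}

The shapes of the parallelepipeds play no role in this lemma. This is why no condition number will appear in our bounds.

\subsection{Counting the nearly active constraints}
Fix a family $\mathcal J$ of subsets of $\{1,\dots,p\}$ that is closed under taking supersets. Under Assumption \ref{AsmModel}, consider the problem
\begin{equation}\label{faces}
\min\;h^Tz\quad\text{s.t.}\quad z\in Z(d):=\{z\in P(d):\;I(z)\in\mathcal J\}.
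\end{equation}
By \eqref{cone}, problem \eqref{bilevel} has this form once we condition on $c$. So does any linear program with complementarity constraints between its slacks.

Any $N+1$ rows of $M$ are linearly dependent, so almost surely no point has more than $N$ active constraints. Almost surely, $F$ also takes distinct values at the vertices of $P(d)$. If $Z(d)\ne\emptyset$, problem \eqref{faces} then has a unique solution $z^*$. It is a vertex, and $M_{I(z^*)}$ is square and invertible. Put
\[
K(t):=\#\{j:\;0<s_j(z^*)\le t\},
\]
with $K(t):=0$ if $Z(d)=\emptyset$. The next lemma is the main step. It shows that $K$ drops by half when $t$ is divided by a polynomial factor.

\begin{lem}\label{LemHalving}
Let $\Omega\ge1$ and $0<\eta\le1$, let $H\ge2$ be an integer, and set $\varepsilon:=\eta/H^4$. Then
\[
\Prob\big(\osc F\le\Omega,\;\,K(\eta)\ge1,\;\,K(\varepsilon)\ge K(\eta)/2\big)\le\frac{17\,p^4\,\Omega}{\sigma H}.
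\]
\end{lem}
\begin{proof}
Put $\gamma:=1/H$, $\tau:=\eta/(4p)$ and $t_l:=\eta/2+(2l-1)\tau$ for $l=1,\dots,p$. For each $d$ with $Z(d)\ne\emptyset$, apply Lemma \ref{LemIsolation} with $Z=Z(d)$ and $\psi=0$ to all $p^2$ pairs $(\ell,t)=(s_j,t_l)$. The probability that \eqref{isolation} fails for one of them is at most $p^2/(\sigma H)$.

Now fix $h$. Let $\mathcal A$ be the set of all $d$ for which the event in the statement occurs, the almost sure properties above hold, and \eqref{isolation} holds for all these pairs. It suffices to show that $\Prob(\mathcal A)\le16p^4\Omega/(\sigma H)$.

The $p$ intervals $(t_l-\tau,t_l+\tau]$ are disjoint subsets of $(\eta/2,\eta]$, and $z^*$ has fewer than $p$ positive slacks. For $d\in\mathcal A$, let $l(d)$ be the first index whose interval contains no slack of $z^*$. Define
\[
T(d):=\{j:\;0<s_j(z^*)\le t_{l(d)}\},\qquad S(d):=I(z^*)\cup T(d).
\]
The set $T(d)$ is nonempty. Its slacks are at most $\eta$, and at least half of them are at most $\varepsilon$.

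\medskip\noindent\textbf{Step 1: few sets $S$ occur on a line.}
Fix $j$ and a line in $\R^p$ parallel to the unit vector $\mathbf e_j$. Consider the points $d\in\mathcal A$ on this line with $j\in T(d)$. We claim that $S(d)$ takes at most $8p^2\Omega/(\gamma\eta)$ values at these points.

Take two of them, $d$ and $d'$ with $d_j\le d'_j$, and let $z$ and $z'$ be the corresponding solutions. Constraint $j$ is inactive at $z$, so $z\in Z(d')$, and its slacks in the rows $i\ne j$ are the same for $d$ and $d'$. In particular, $0\le F(z)-F(z')\le\Omega$. Thus all the optimal values in question lie in one interval of length $\Omega$.

Suppose in addition that $l(d)=l(d')=l$ and $F(z)-F(z')\le\gamma\tau$. For $i\ne j$, property \eqref{isolation} at $d'$ gives
\[
s_i(z')\le t_l\;\Longrightarrow\;s_i(z)\le t_l+\tau,\qquad\quad s_i(z')>t_l\;\Longrightarrow\;s_i(z)>t_l-\tau .
\]
Since $s_i(z)\notin(t_l-\tau,t_l+\tau]$, we have $i\in S(d)$ if and only if $i\in S(d')$. Both sets contain $j$, so they are equal. Hence $S(d)$ takes at most $p\,(\Omega/(\gamma\tau)+1)\le8p^2\Omega/(\gamma\eta)$ values.

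\medskip\noindent\textbf{Step 2: one polynomial for each $S$.}
Let $S$ be a value of $S(d)$ and put $K:=|S|-N\ge1$. The quotient $W_S:=\R^S/\operatorname{range}M_S$ has dimension $K$. Let $\pi_S:\R^p\to W_S$ send $d$ to the class of $d_S$. Call $T\subset S$ admissible if $M_{S\setminus T}$ is square and invertible. Regard $\R^T$ as a coordinate subspace of $\R^p$. For admissible $T$, the restriction of $\pi_S$ to $\R^T$ is an isomorphism onto $W_S$. If $S(d)=S$ and $T(d)=T$, then $T$ is admissible, and $d_S=M_Sz^*+s_S(z^*)$ gives
\begin{equation}\label{quotient}
\pi_S(d)=\pi_S(s_T(z^*)).
\end{equation}
Moreover, $s_T(z^*)$ lies in
\[
U_T:=\{s\in(0,\eta]^T:\;s_j\le\varepsilon\text{ for at least }K/2\text{ indices }j\}.
\]
Let $\rho>0$ be such that $\varepsilon/\rho$ is an integer. Then $U_T$ is a union of at most $2^K(\varepsilon\eta)^{K/2}\rho^{-K}$ cubes of the grid with mesh $\rho$. There are at most $p^K/K!$ admissible sets $T$. Apply Lemma \ref{LemPolynomial} to the images in $W_S$ of all these cubes, for all admissible $T$ together. We obtain a polynomial $\Pi_S$ on $W_S$ of degree at most
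\[
\Delta:=2p\sqrt{\varepsilon\eta}/\rho .
\]
For $d\in\mathcal A$ and $j\in T(d)$, consider the chord parallel to $\mathbf e_j$ through the point $s_{T(d)}(z^*)$, inside the grid cube containing that point. Put $\chi_j(d):=1$ if $\Pi_{S(d)}\circ\pi_{S(d)}$ takes both signs on this chord. In all other cases put $\chi_j(d):=0$.

\medskip\noindent\textbf{Step 3: sign changes are frequent.}
We claim that
\begin{equation}\label{frequent}
\liminf_{\rho\to0}\;\sum_{j=1}^p\E\,\chi_j\ge\Prob(\mathcal A).
\end{equation}
Restrict the law of $d$ to the part of $\mathcal A$ on which $(S(d),T(d))=(S,T)$, and let $J:=S\setminus T$. On this part, $s_T(z^*)=d_T-M_TM_J^{-1}d_J$ is a surjective linear function of $d$. The image measure therefore has an integrable density $\phi$ on $U_T$, which does not depend on $\rho$. The sum $\chi:=\sum_j\chi_j$ is a function of $s_T(z^*)$ there, and the same rule defines it on all of $U_T$. It is bounded by $p$ and has mean at least one on each grid cube. Let $\phi_\rho$ be obtained by averaging $\phi$ over each cube. Then
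\[
\int\phi\,\chi\;\ge\;\int\phi_\rho\,\chi-p\,\|\phi-\phi_\rho\|_{L^1}\;\ge\;\int\phi-p\,\|\phi-\phi_\rho\|_{L^1}.
\]
The last norm tends to zero with $\rho$. Summing over the finitely many pairs $(S,T)$ proves \eqref{frequent}.

\medskip\noindent\textbf{Step 4: sign changes are rare.}
Fix a line $d^0+\theta\mathbf e_j$ and one of the sets $S$ counted in Step 1. The function $\theta\mapsto\Pi_S(\pi_S(d^0+\theta\mathbf e_j))$ is a polynomial of degree at most $\Delta$. Suppose that a point $d$ on the line has $S(d)=S$ and $\chi_j(d)=1$. By \eqref{quotient}, this polynomial is then nonzero and has a root within distance $\rho$ of the parameter of $d$. Such points form a set of length at most $2\rho\Delta=4p\sqrt{\varepsilon\eta}$. The density of $d_j$ given the other entries is at most $1/(2\sigma)$. Therefore
\[
\E\,\chi_j\le\frac1{2\sigma}\cdot\frac{8p^2\Omega}{\gamma\eta}\cdot4p\sqrt{\varepsilon\eta}=\frac{16\,p^3\,\Omega}{\sigma H}.
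\]
Sum over $j$ and compare with \eqref{frequent}.
\end{proof}

\begin{thm}\label{ThSlack}
Let Assumption \ref{AsmModel} hold, let $\Omega\ge1$, let $H\ge2$ be an integer, and put $r:=\lceil\log_2p\rceil$. For every family $\mathcal J$ as above, the solution of \eqref{faces} satisfies
\[
\Prob\big(\osc F\le\Omega\;\text{ and }\;0<s_j(z^*)\le H^{-4r}\text{ for some }j\big)\le\frac{17\,p^5\,\Omega}{\sigma H}.
\]
\end{thm}
\begin{proof}
Let $\eta_i:=H^{-4i}$. We have $K(\eta_0)<p\le2^r$. If $K(\eta_r)\ge1$, then some $i<r$ satisfies $K(\eta_i)\ge1$ and $K(\eta_{i+1})\ge K(\eta_i)/2$. Apply Lemma \ref{LemHalving} to each of these $r\le p$ values of $i$.
\end{proof}

\section{A quasi-polynomial bound on the penalty parameter}\label{SecUpper}
So far the perturbation of $c$ has not been used. It controls the error $V-V_\lambda$, by an averaging argument in the spirit of Struwe's monotonicity trick \cite{Struwe}.

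\begin{lem}\label{LemValue}
Fix $h$ and $d$ with $P(d)\ne\emptyset$, and let $\lambda>0$. The expectation over $c$ satisfies
\[
\E\,[V-V_\lambda]\le\frac{\|b\|\,\osc F}{\sigma\lambda}.
\]
\end{lem}
\begin{proof}
Write $V(c)$ and $V_\lambda(c)$ to show the dependence on $c$. If $(x,y)$ solves \eqref{penalized}, then $y$ minimizes $(c+b/\lambda)^Ty$ for this $x$. So $(x,y)$ is feasible for the bilevel program with lower-level cost $c+b/\lambda$, and
\[
V(c+b/\lambda)\le F(x,y)\le V_\lambda(c).
\]
The function $V(\cdot)$ takes its values in an interval of length $\osc F$. The laws of $c$ and $c+b/\lambda$ have total variation distance at most $\|b\|/(\sigma\lambda)$. Hence $\E\,V(c)-\E\,V(c+b/\lambda)$ is at most the product of these two numbers.
\end{proof}

\begin{thm}\label{ThUpper}
Let Assumption \ref{AsmModel} hold and let $0<\delta<1$. Define
\[
\Omega:=\frac{32pR}{\delta},\qquad H:=\Big\lceil\frac{68\,p^5\,\Omega}{\sigma\delta}\Big\rceil,\qquad
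\varepsilon:=H^{-4\lceil\log_2p\rceil},\qquad
\Lambda:=\frac{H^3}{\varepsilon}=\Big(\frac{pR}{\sigma\delta}\Big)^{O(\log p)}.
\]
With probability at least $1-\delta$, either $P(d)$ is empty, or \eqref{bilevel} has a unique global solution $z^*$ and the following statements hold.
\begin{enumerate}
\item[\emph{(i)}] $\lstat\le\lpen\le\Lambda$. Thus, for every $\lambda>\Lambda$, the point $z^*$ is the only global solution of \eqref{penalized}, and it satisfies \eqref{system} with suitable $u$ and $w$.
\item[\emph{(ii)}] Let $\lambda\ge\Lambda$, and let $z\in P(d)$ solve \eqref{penalized} up to an error of $1/\Lambda$ in the objective. Then $J:=\{j:s_j(z)\le\varepsilon/2\}$ equals $I(z^*)$, and $z^*=M_J^{-1}d_J$.
\end{enumerate}
\end{thm}
\begin{proof}
We exclude four events, each of probability at most $\delta/4$.

First, let $t:=(16p/\delta)^{1/2}\ge1$. By Markov's inequality, $\|h-\bar h\|\le t$ and $\|d-\bar d\|\le t$ except with probability $\delta/8$. For $z_0\in P(\bar d)$ we then have
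\[
P(d)\subset P(\bar d+t\mathbf 1)\subset z_0+t\,(P(\bar d+\mathbf 1)-z_0).
\]
Hence $\|b\|\le\|h\|\le2t\le\Omega$ and $\osc F\le2t^2R=\Omega$. From now on, suppose that these bounds hold and that $P(d)\ne\emptyset$.

Second, condition on $c$ and apply Theorem \ref{ThSlack} to the family defined by \eqref{cone}. Outside an event of probability $\delta/4$, the solution $z^*$ is unique, $M_{I(z^*)}$ is invertible, and every positive slack of $z^*$ exceeds $\varepsilon$.

Third, by Lemma \ref{LemValue} and Markov's inequality, we have $V-V_\Lambda\le\varepsilon/H$ outside an event of probability
\[
\frac{\Omega^2H}{\sigma\Lambda\varepsilon}=\frac{\Omega^2}{\sigma H^2}\le\frac\delta4 .
\]

Fourth, condition on $(c,d)$. Apply Lemma \ref{LemIsolation} with $Z=P(d)$, $\psi=\Lambda(f-\varphi)$ and $\gamma=1/H$ to every slack $s_j$, with the two thresholds $0$ and $\varepsilon$. All these conclusions hold outside an event of probability $2p/(\sigma H)\le\delta/4$.

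Let $z_\Lambda$ be a vertex that solves \eqref{penalized} for $\lambda=\Lambda$. In the notation of Lemma \ref{LemIsolation}, we have $e(z^*)=V-V_\Lambda\le\gamma\varepsilon$. For $j\in I(z_\Lambda)$, property \eqref{isolation} with the minimizer $z_\Lambda$ and the threshold $0$ gives $s_j(z^*)\le\varepsilon$, and so $s_j(z^*)=0$. A vertex is determined by its active constraints. Hence $z^*=z_\Lambda$ and $V_\Lambda=V$. Together with Lemma \ref{LemThresholds}, this proves (i).

A point $z$ as in (ii) has $e(z)\le1/\Lambda$, so $e(z)/\gamma<\varepsilon/2$. Use \eqref{isolation} with the minimizer $z^*$. The threshold $0$ gives $s_j(z)\le\varepsilon/2$ for $j\in I(z^*)$, and the threshold $\varepsilon$ gives $s_j(z)>\varepsilon/2$ for all other $j$.
\end{proof}

If $R$, $1/\sigma$ and $1/\delta$ are polynomial in $p$, then $\Lambda$ has $O(\log^2p)$ binary digits. By (ii), solving the penalized problem globally to that many digits identifies the exact solution of the perturbed bilevel program. This holds however small the entries or subdeterminants of $M$ are.

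\section{Sharpness of the bound}\label{SecLower}
Lemma \ref{LemHalving} leaves room for a hierarchy of scales in which each scale has half as many nearly active constraints as the previous one. We construct such a hierarchy, and then use it to make the follower almost indifferent between two points that the leader values differently. Throughout the construction, $k$ is a large integer and
\[
L:=2^{10k},\qquad\alpha:=L^{-4},\qquad Q:=L^6 .
\]
We write $[t]_+:=\max\{t,0\}$ and $[t]_-:=\max\{-t,0\}$.

\subsection{Switches}
A tree of rank $r$ consists of a root whose children are the roots of trees of ranks $0,1,\dots,r-1$. It has $2^r$ nodes. Denote the rank of a node $\nu$ by $r(\nu)$ and its child of rank $i$ by $\nu_i$. A \emph{switch} of rank $r$, where $1\le r\le k+5$, is such a tree with a number $D_\nu\in[1/2,5/2]$ at each node and a vector of upper-level variables $x^\nu\in\R^Q$ at each node other than the root. Define outputs $o_\nu$, remainders $D_{\nu,i}$ for $0\le i\le r(\nu)$, and final remainders $\kappa_\nu$ by
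\[
o_\nu:=\alpha\sum_{q=1}^Qq\,x^\nu_q,\qquad D_{\nu,i}:=D_\nu-\sum_{l<i}o_{\nu_l},\qquad\kappa_\nu:=D_{\nu,r(\nu)}.
\]
We write $\kappa=\kappa(x)$ for the final remainder of the root. Each other node carries the $Q+1$ constraints
\begin{equation}\label{simplex}
x^\nu\ge0,\qquad\sum_{q=1}^Qx^\nu_q\le\kappa_\nu .
\end{equation}
Let $X$ be the set of solutions of these constraints at which every node has at most one inactive constraint. Thus $x^\nu$ is either $0$ or $\kappa_\nu\mathbf e_q$, and $o_\nu=q\alpha\kappa_\nu$ for a \emph{digit} $q\in\{0,\dots,Q\}$. The set $X$ is finite.

The greedy choice, marked by a hat, works upwards from the leaves and makes each digit as large as possible:
\[
t_{\nu,i}:=\alpha\hat\kappa_{\nu_i},\qquad\hat D_{\nu,0}:=D_\nu,\qquad\hat D_{\nu,i+1}:=\hat D_{\nu,i}\bmod t_{\nu,i}.
\]
By induction, $\hat D_{\nu,i}\le3\alpha^i$ and $t_{\nu,i}\le3\alpha^{i+1}$. Call the switch \emph{regular} if
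\begin{equation}\label{regular}
\hat\kappa_\nu\ge\alpha^{r(\nu)}/L\;\text{ for all }\nu,\qquad
\hat D_{\nu,i+1}\le(1-1/L)\,t_{\nu,i}\;\text{ for the root $\nu$ and all }i<r.
\end{equation}
In this case $t_{\nu,i}\ge\alpha^{i+1}/L$. The greedy digits are then at most $3L^5<Q$, so they define a point $\hat x\in X$.

\begin{lem}\label{LemRegular}
Let the $D_\nu$ be independent, each uniform on an interval of length one in $[1/2,5/2]$. Then the switch is regular with probability at least $1-3\cdot8^r/\sqrt L$.
\end{lem}
\begin{proof}
Let $G_\nu$ be the event that all proper descendants of $\nu$ satisfy the first condition in \eqref{regular}. Condition on values at these descendants for which $G_\nu$ holds. If a variable has density at most $C/t'$ on an interval of length $t'$, its remainder modulo $t$ has density at most $C(1+t/t')/t$. Here $t_{\nu,0}\le3\alpha$ and $t_{\nu,i}/t_{\nu,i-1}\le3\alpha L$. So each ratio $\hat D_{\nu,i+1}/t_{\nu,i}$ has conditional density at most $2$ on $[0,1)$.

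For the last child $\mu$ of $\nu$, the ratio $U:=\hat\kappa_\nu/(\alpha\hat\kappa_\mu)$ therefore satisfies $\E\,U^{-1/2}\le4$ under this conditioning. Since $G_\nu\subset G_\mu$, induction gives
\[
\E\Big[\mathbf 1_{G_\nu}\big(\alpha^{r(\nu)}/\hat\kappa_\nu\big)^{1/2}\Big]\le2\cdot4^{r(\nu)}.
\]
If the first condition in \eqref{regular} fails, it fails at a node for which $G_\nu$ holds. By Markov's inequality, this has probability at most $2^r\cdot2\cdot4^r/\sqrt L$. By the density bound, the second condition adds at most $2r/L$.
\end{proof}

We equip the switch with the cost
\[
\Psi(x):=C(x)+\zeta^Tx+\beta\,[\kappa(x)]_-,\qquad\text{where}\quad C(x):=\frac1{4L}\sum_\nu\sum_{l=1}^{r(\nu)}D_{\nu,l}.
\]
Here $\zeta$ and $\beta$ are arbitrary subject to $\|\zeta\|_\infty\le L^{-8}$ and $3/4\le\beta\le5/4$. The vector $\zeta$ will be the noise in the upper-level objective.

\begin{lem}\label{LemSwitch}
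For a regular switch of rank $r$, put $\rho:=\alpha^r$ and $e(x):=\Psi(x)-\Psi(\hat x)$. Then:
\begin{enumerate}
\item[\emph{(a)}] $0<\kappa(\hat x)\le3\rho$, and $e(x)\ge L^{-3}\max\{\rho,\kappa(x)\}$ for all $x\in X\setminus\{\hat x\}$;
\item[\emph{(b)}] some $x\in X$ has $\kappa(x)<0$ and $e(x)\le7\rho$;
\item[\emph{(c)}] every $x\in X$ with $e(x)\le8\rho$ has $|\kappa(x)|\ge L^{-3}\rho$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $x\in X\setminus\{\hat x\}$, and let $i$ be the least rank of a node with $x^\nu\ne\hat x^\nu$. All remainders $D_{\nu,l}$ with $l\le i$ have their greedy values. For the nodes of rank above $i$, we therefore have
\[
D_{\nu,i+1}=\hat D_{\nu,i+1}+n_\nu t_{\nu,i}
\]
with integers $n_\nu$ that are not all zero. Put $\Theta:=\sum_\nu|n_\nu|\,t_{\nu,i}$, so that $\Theta\ge\alpha^{i+1}/L$.

Outputs are nonnegative, so $D_{\nu,l}\ge\kappa_\nu$. Hence only the root can have negative remainders, and these are at least $-[\kappa]_-$. As $\beta-2r/(4L)\ge1/2$, it follows that
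\[
C(x)+\beta[\kappa]_-\ge\frac1{4L}\sum_\nu\sum_{l\ge1}|D_{\nu,l}|+\frac12[\kappa]_- .
\]
We compare the right-hand side with $C(\hat x)$ term by term. If $n_\nu\ge0$, the term with $l=i+1$ exceeds its greedy value by $n_\nu t_{\nu,i}/(4L)$. If $n_\nu<0$, then $\nu$ is the root, and \eqref{regular} gives $[\kappa]_-\ge|D_{\nu,i+1}|\ge|n_\nu|t_{\nu,i}/L$. In that case
\[
\frac12[\kappa]_--\frac{\hat D_{\nu,i+1}}{4L}\ge\frac{|n_\nu|\,t_{\nu,i}}{4L}.
\]
The greedy remainders with $l\ge i+2$ add up to at most $3\cdot2^r\alpha^{i+2}\le\Theta/4$. Finally, only nodes of rank at least $i$ contribute to $x-\hat x$. They satisfy $\hat\kappa_\nu\le3\alpha^i$, with $\kappa_\nu=\hat\kappa_\nu$ at rank $i$ and $\kappa_\nu\le D_{\nu,i+1}$ above it. Thus $\|x-\hat x\|_1\le6\cdot2^r\alpha^i+\Theta\le L^6\Theta$. Altogether,
\begin{equation}\label{excess}
e(x)\ge\frac{3\Theta}{16L}-\frac{\Theta}{L^2}\ge\frac{\Theta}{8L}.
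\end{equation}
Since $\Theta\ge\rho/L$ and $\kappa(x)\le3\alpha^{i+1}+\Theta\le4L\Theta$, this proves (a).

For (b), start from $\hat x$ and raise the digit of the last child of the root by one. This lowers $\kappa$ by the last step $t:=t_{\mathrm{root},r-1}\le3\rho$, makes $\kappa$ negative, and lowers $C$. Hence $e\le3\beta\rho+6L^{-8}\alpha^{r-1}\le7\rho$.

For (c), note that \eqref{excess} gives $e(x)\ge L^2\rho/8>8\rho$ if $i\le r-2$. So $e(x)\le8\rho$ implies $\kappa(x)\in\kappa(\hat x)+t\mathbb Z$. By \eqref{regular}, both $\kappa(\hat x)$ and $t-\kappa(\hat x)$ are at least $\rho/L^2$.
\end{proof}

\subsection{A matching lower bound}
\begin{thm}\label{ThLower}
There are absolute constants $C_1,C_2>0$ and, for infinitely many $p$, instances satisfying Assumption \ref{AsmModel} with $R\le p^{C_1}$ and $\sigma\ge p^{-C_1}$, such that
\[
\Prob\big(\lstat\ge p^{\,C_2\log p}\big)\ge1/3 .
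\]
\end{thm}
\begin{proof}
\textbf{Step 1: the instance.}
For each side $i\in\{1,2\}$ and each $j\in\{1,\dots,k\}$, take $2^{k+1}$ switches of rank $j$. We call them \emph{items}. An item $l$ of rank $j$ has a side $i(l)$, a scale $\rho_l:=\alpha^j$ and a weight $\xi_l:=L^{-7}2^{-kj}$. Note that $\sum_l\xi_l\le5L^{-7}$. Take one more switch, with index $0$, rank $k+5$ and scale $\rho_0:=\alpha^{k+5}$. From now on, $x_l$, $X_l$, $\kappa_l$, $C_l$ and $e_l$ refer to the whole switch $l$, and sums over $l$ run over the items only.

In the \emph{core problem}, the leader chooses a point of the set $X$ of each switch. The follower has variables $y_1$, $y_2$ and $v_l$, and solves
\[
\begin{aligned}
\min\;\;&\textstyle\sum_lc_lv_l-\theta_1y_1-\theta_2y_2\\
\text{s.t.}\;\;&0\le y_i\le4,\quad y_1+y_2\ge\kappa_0,\quad0\le v_l\le L^3,\quad v_l\ge\xi_ly_{i(l)}-\kappa_l .
\end{aligned}
\]
Up to a constant, the upper-level objective is
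\[
F=\sum_l(C_l+\beta_lv_l)+C_0-\kappa_0+b_1y_1+b_2y_2 .
\]
The nominal coefficients are
\begin{equation}\label{nominal}
c_l=\beta_l=1,\qquad\theta_1=\theta_2=L^{-7}2^{-k-1},\qquad b_1=1\pm L^{-6},\qquad b_2=1\mp L^{-6}.
\end{equation}
The sign will be chosen at the end. For now, draw the nominal numbers $D_\nu$ independently and uniformly from $[1,2]$. They too will be fixed at the end. The \emph{core polytope} is defined by \eqref{simplex} and the follower's constraints.

The \emph{full problem} has the form \eqref{bilevel}. It enforces membership in the sets $X$ through the follower, by a variant of a device from \cite{Audet}. For each pair $\pi$ of distinct constraints in \eqref{simplex} at one node, add a follower variable $y'_\pi\in[0,1]$ with lower-level cost $-1$ and upper-level cost $L^5$. Tighten both constraints of the pair by $\omega y'_\pi$, where $0<\omega\le1/Q$ is specified in Step 2. There are at most $L^{13}$ pairs, and $L^6\le p\le L^{14}$.

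Perturb all costs and right-hand sides of the full problem with standard deviation $L^{-12}$. With probability $1-o(1)$ as $k\to\infty$, every perturbation is at most $L^{-11}$ in absolute value. We work on this event. Translate $y$, $v$, $y'$ and then $x$ so that the perturbations disappear from their lower bounds. Each shift is at most $2L^{-11}$. Apart from the upper bounds, there remains one row for each node $\nu$, namely the row containing $D_\nu$. Its coefficients have $\ell_1$-norm at most $L^9$. Thus the perturbed constraints have the original form, with each $D_\nu$ changed by at most $3L^{-2}$ and each upper bound by at most $2L^{-11}$.

Given the perturbation, the new $D_\nu$ satisfy the hypothesis of Lemma \ref{LemRegular}. So all $4k2^k+1$ switches are regular with probability $1-o(1)$. On the core polytope we have $-L^3/2\le\kappa_l,\kappa_0\le5/2$, and $F$ varies by at most $L^4$. In particular, the follower's problem is feasible for every choice of the leader, and its solutions have $v_l=[\xi_ly_{i(l)}-\kappa_l]_+$.

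\medskip\noindent\textbf{Step 2: reduction to the core problem.}
On the core polytope, let $q(x)$ be the sum over all pairs $\pi$ of the smaller of the two slacks. This function is concave and nonnegative. It vanishes exactly when every switch lies in its set $X$. Let $q_0>0$ be its least positive value at a vertex, with $q_0:=1$ if there is none. Let $V^\circ$ be the optimal value of the core problem, and let $F$ still denote the core objective.

The points of the core polytope at which $(y,v)$ is optimal for the follower form a union of faces. On this union, $F+L^4\ge V^\circ$. We also have $F+L^4q/q_0\ge V^\circ$ there, because the left-hand side is concave and the inequality holds at the vertices.

In the full problem, the follower's choice of $y'$ separates from that of $(y,v)$. If $q(x)=0$, then $y'=0$. If $q(x)>0$, comparison with a vector supported on a single pair shows that an optimal $y'$ has
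\[
\sum_\pi y'_\pi\ge\frac12\min\Big\{\frac12,\;\frac{q(x)}{L^{13}\omega}\Big\}.
\]
For $\omega\le q_0/L^{13}$, this costs the leader more than $\min\{L^4,L^4q(x)/q_0\}$. The global solutions of the full problem are then exactly those of the core problem, extended by $y'=0$.

The number $q_0$ is a positive function of the translated upper bounds and the translated $D_\nu$. The law of the former does not depend on $\omega$, and the latter have conditional density at most one on a fixed cube. So we can fix a deterministic $\omega>0$ such that $\omega\le q_0/L^{13}$ with probability $1-o(1)$.

\medskip\noindent\textbf{Step 3: the cheapest cover.}
For an item $l$, let $\Psi_l$ be formed with the perturbed $\beta_l$ and with the noise $\zeta_l$ in the cost of $x_l$. By Lemma \ref{LemSwitch},
\[
e_l^-:=\min\{e_l(x_l):\;x_l\in X_l,\;\kappa_l(x_l)<0\}\in[L^{-3}\rho_l,\,7\rho_l].
\]
Call a set $O$ of items a \emph{cover} if
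\[
w_i(O):=\sum_{l\in O,\;i(l)=i}c_l\xi_l-\theta_i\ge0\qquad\text{for }i=1,2 .
\]
Almost surely, $w_1(O)$ and $w_2(O)$ are nonzero and distinct for every $O$. Let $O^*$ be a cover that minimizes $\sum_{l\in O}e_l^-$, with ties broken by a fixed rule, and let $\Gamma$ be the minimum. The set $O^*$ does not depend on $b_1$ or $b_2$, and no proper subset of it is a cover. One item of rank one on each side forms a cover, so $\Gamma\le14L^{-4}$.

Suppose that the largest rank in $O^*$ on some side is $j<k$. Replace one item of rank $j$ by all items of rank $j+1$ on that side. This raises $w_i$. It also lowers the cost, since $7\cdot2^{k+1}\alpha^{j+1}<L^{-3}\alpha^j$, which is a contradiction. So $O^*$ contains an item of rank $k$ on each side. As these items cannot be dropped,
\begin{equation}\label{surplus}
0<w_i(O^*)<2L^{-7}2^{-k^2}\qquad\text{for }i=1,2 .
\end{equation}

Call a choice $(x_l)_l$ of points $x_l\in X_l$ \emph{covering} if $\{l:\kappa_l<0\}$ is a cover. Let $Z$ be the finite set of vectors $([\kappa_l]_-)_l$ obtained from covering choices. Let $\psi$ assign to each vector the least value of $\sum_l(C_l+\zeta_l^Tx_l)$ among the choices that produce it. Neither $Z$ nor $\psi$ depends on the $\beta_l$. Apply Lemma \ref{LemIsolation} to each coordinate, with $h=(\beta_l)_l$, $t=0$ and $\gamma=L^{-13}$. One minimizer has support $O^*$. Hence, with probability $1-o(1)$, every covering choice satisfies
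\begin{equation}\label{unique}
\sum_le_l(x_l)\le\Gamma+\rho_0\quad\Longrightarrow\quad[\kappa_l]_-\le L^{13}\rho_0<L^{-3}\rho_l\;\text{ for all }l\notin O^*.
\end{equation}
Let $\mathcal E$ be the intersection of the events imposed so far. It has probability $1-o(1)$ and does not depend on the sign in \eqref{nominal}. The next two steps take place on $\mathcal E$.

\medskip\noindent\textbf{Step 4: the structure of the global solutions.}
Put $\beta_0:=(b_1+b_2)/2$, $\vartheta:=(b_1-b_2)/2$ and $Y:=y_1+y_2$. Form $\Psi_0$ with $\beta_0$, and include the linear part of $(\beta_0-1)\kappa_0$ in its noise term. Then $\|\zeta_0\|_\infty\le L^{-11}(1+\alpha Q)\le L^{-8}$, so Lemma \ref{LemSwitch} applies. After subtracting a constant, the objective at feasible points of the core problem is
\[
F=\sum_le_l(x_l)+\sum_l\beta_l\big(v_l-[\kappa_l]_-\big)+E+\vartheta\,(y_1-y_2),\qquad
E:=e_0(x_0)+\beta_0\big(Y-[\kappa_0]_+\big).
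\]
Here $0\le v_l-[\kappa_l]_-\le\xi_lY$, $|\vartheta|\le2L^{-6}$ and $E\ge0$. By Lemma \ref{LemSwitch}(a),
\begin{equation}\label{dichotomy}
\text{either}\quad E\ge L^{-3}\max\{\rho_0,Y\},\qquad\text{or}\quad x_0=\hat x_0\;\text{ and }\;Y\le6\rho_0 .
\end{equation}

Suppose that the leader attains $e_l^-$ for $l\in O^*$ and is greedy in all other switches. After elimination of $v$, the follower's cost is strictly increasing in $y_1$ and in $y_2$. So $Y=\hat\kappa_0:=\kappa_0(\hat x_0)\le3\rho_0$. This shows that
\begin{equation}\label{valuebound}
V^\circ\le\Gamma+L^{-5}\rho_0 .
\end{equation}

Now consider any global solution. If $Y\ge3$, then \eqref{dichotomy} gives $F\ge2L^{-3}$, contrary to \eqref{valuebound}. So the follower is free to increase either $y_i$, and the right derivative of the follower's cost in $y_i$ is nonnegative. This says that $O:=\{l:\kappa_l\le\xi_ly_{i(l)}\}$ is a cover. For $l\in O$ we have
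\[
e_l(x_l)\ge e_l^--7L^3\xi_lY .
\]
Indeed, this is clear if $\kappa_l<0$ or $e_l(x_l)>7\rho_l$. Otherwise Lemma \ref{LemSwitch}(c) gives $L^{-3}\rho_l\le\kappa_l\le\xi_lY$, and the right-hand side is nonpositive. Consequently $F\ge\Gamma+E-36L^{-4}Y$. In view of \eqref{valuebound}, the first alternative in \eqref{dichotomy} is impossible. We conclude that
\begin{equation}\label{structure}
x_0=\hat x_0,\qquad Y\le6\rho_0,\qquad\sum_le_l(x_l)\le\Gamma+\rho_0 .
\end{equation}

Each $l\in O$ now has $\kappa_l\le6\rho_0<L^{-3}\rho_l$. By Lemma \ref{LemSwitch}(c), either $\kappa_l<0$ or $e_l(x_l)>8\rho_l$, and in both cases $e_l(x_l)\ge e_l^-$. Since $O$ is a cover, \eqref{structure} forces $e_l(x_l)\le e_l^-+\rho_0$ on $O$ and $e_l(x_l)\le\rho_0$ outside $O$. So Lemma \ref{LemSwitch}(c) applies to every item, and gives
\[
|\kappa_l|\ge L^{-3}\rho_l>6\rho_0\;\text{ for all }l,\qquad O=\{l:\;\kappa_l<0\}.
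\]
Now \eqref{unique} yields $O\subset O^*$, and hence $O=O^*$.

\medskip\noindent\textbf{Step 5: the stationarity threshold.}
Keep the upper-level variables of this solution fixed. For $y\in[0,6\rho_0]^2$, the best $v_l$ is $\xi_ly_{i(l)}-\kappa_l$ on $O^*$ and zero elsewhere. The follower's cost on this square is thus $w_1(O^*)y_1+w_2(O^*)y_2$ plus a constant. So the solution has $y=(\hat\kappa_0,0)$ if $w_1(O^*)<w_2(O^*)$, and $y=(0,\hat\kappa_0)$ otherwise. Which case occurs depends neither on the global solution nor on the sign in \eqref{nominal}.

Move $y$ to the other of these two points and adjust $v$. By \eqref{surplus}, $f$ rises by less than $2L^{-7}2^{-k^2}\hat\kappa_0$. The term $\vartheta(y_1-y_2)$ changes by $2|\vartheta|\hat\kappa_0$ in absolute value, and the rest of $F$ changes by at most $10L^{-7}\hat\kappa_0$. For one of the two signs in \eqref{nominal}, $F$ therefore falls by at least $L^{-6}\hat\kappa_0$. For that sign, Lemma \ref{LemThresholds}(ii) gives $\lstat\ge2^{k^2}$.

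One fixed sign thus gives $\lstat\ge2^{k^2}$ with probability at least $\Prob(\mathcal E)/2\ge1/3$. By Fubini's theorem, the same holds for some fixed nominal values $D_\nu$.

It remains to normalize. Divide $M$, $h$, $c$ and $d$ by $L^{14}$. This leaves $\lstat$ unchanged, gives the norm bounds of Assumption \ref{AsmModel}, and results in $\sigma=L^{-26}$. The nominal polytope contains the point with $y=(2,0)$ and all other variables zero. When the unscaled right-hand sides are relaxed by $L^{14}$, the variables $y$, $v$ and $y'$ stay bounded by a fixed power of $L$, and $x$ stays bounded below in the same way. The rows containing the $D_\nu$ then bound $x$ from above. Hence $R\le L^{O(1)}$. Since $2^{60k}\le p\le2^{140k}$, the theorem follows.
\end{proof}

\subsection{Coupling constraints and quadratic objectives}
Lemma \ref{LemValue} uses that $F$ is linear in $y$ and that no upper-level constraint involves $y$. Theorem \ref{ThUpper} fails for $\lpen$ if either property is dropped.

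\begin{exm}
Let $\xi_l:=\frac14(2/3)^l$. The leader chooses $x\in\R^n$ to minimize $F=\sum_{l=1}^ny_l+(y_0-\frac12)^2$. The follower minimizes $\sum_{l=1}^n(v_l-y_l)-y_0/4$ subject to
\[
0\le y_0\le1,\qquad0\le y_l\le1\pm x_l,\qquad0\le v_l\le2,\qquad v_l\ge x_l+\xi_ly_0\qquad(l=1,\dots,n).
\]
Perturb all linear cost coefficients and right-hand sides with $0<\sigma\le n^{-2}$. With probability $1-o(1)$ as $n\to\infty$, all perturbations are $o(1/n)$. Denote the follower's perturbed costs of $y_0$ and $v_l$ by $c_0$ and $c_l$.

Consider a feasible point. If $|x_l|\le1/2$ for some $l$, then $y_l\ge1/2-o(1)$, and so $F\ge1/2-o(1)$. Otherwise the follower's cost, after elimination of $v$, is affine in $y_0$ with slope $c_0+\sum_{x_l>0}c_l\xi_l$. Almost surely none of these slopes is zero, so $y_0$ lies at one of its bounds. Hence $V\ge1/4-o(1)$.

Now start with the remainder $|c_0|$ and, for $l=1,\dots,n$, subtract $c_l\xi_l$ whenever the result is nonnegative. By induction, the remainder after step $l$ is at most $1.8\,\xi_l$. Put $x_l$ at the upper end of its range if $c_l\xi_l$ was subtracted, and at the lower end otherwise. Take $y_0=1/2$, and choose the other lower-level variables optimally for this $y_0$. Then $F=o(1)$ and $f-\varphi\le\xi_n$. Consequently, $V_\lambda=V$ requires
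\[
\lambda\ge(1-o(1))\,(3/2)^n .
\]

The same argument applies to a fully linear problem. Replace the square in $F$ by $x_0/2$, where $x_0\le1$ is a new upper-level variable. Impose the two upper-level constraints $x_0\ge\pm(y_0-\frac12)$, which are kept as constraints in the penalized problem. In both versions, scaling by a factor polynomial in $n$ gives the normalization of Assumption \ref{AsmModel}, with polynomial $R$.
\end{exm}

\subsection{Final comments}
For linear bilevel programs with polynomially bounded diameter and inverse polynomial noise, the worst smoothed size of the partial exact penalty parameter is $p^{\Theta(\log p)}$. The order is the same for global exactness of \eqref{penalized} and for validity of the system \eqref{system} at the global solution. In particular, no list of polynomially bounded trial values can ensure that the global solution is a zero of the equations used in \cite{FTZ,TinZemkoho}, even for perturbed data. A single value with $O(\log^2p)$ digits ensures it with high probability.

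These results concern the perturbed problem and the size of $\lambda$. They do not assert that a Newton-type method converges to the global solution, and the constants are too large to serve as a numerical recommendation. The lower bound uses a matrix with very small entries. We do not know whether the thresholds become polynomial when the matrix is perturbed as well.

\end{document}
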